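# Partition-based distributed Kalman filter under detectability, with plug and play features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a partition-based distributed Kalman filter for linear systems made of non-overlapping, dynamically coupled subsystems. The filter of Farina and Carli and its later refinement exchange data once per sample, and converge under small-gain or linear matrix inequality conditions. Ours uses a fixed number of communication rounds per sample over two-way links. In the time-invariant case it converges from any initialization whenever the overall system is detectable.

The tuning requires two scalar bounds on the centralized Kalman covariance, and is otherwise independent of the size and graph of the network. For positive definite noise covariances, $O(\log(1/\varepsilon))$ rounds bring the error covariance within a factor $1+\varepsilon$ of the centralized one. Each subsystem can also compute a convergent, equally tight bound on its own error covariance from the model within $O(\log(1/\varepsilon))$ hops. The covariance bounds persist along every plug and play sequence that respects the two scalar bounds.

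One of the scalars, $\kappa$, measures the coupling. At most $10\sqrt\kappa+2$ rounds per sample give a size-independent error. On a family of chains, every estimator with at most $\sqrt\kappa/4$ rounds has an error exponential in the size.

## I. Introduction

Power grids, irrigation networks and process plants are often too large to be monitored by a single Kalman filter. In partition-based estimation, each subsystem reconstructs only its own state, using its sensors and messages from the subsystems coupled to it. Early schemes include the Kalman filter of [3] and the moving horizon estimators of [4].

Farina and Carli [1] introduced a distributed Kalman filter (DKF) that propagates local covariance bounds $P_i(k)$. Their Theorem 1 states that these bounds converge if the local dynamic matrices are invertible, a small-gain condition holds, and one of three initializations is used. Hu et al. [2] removed invertibility and the restriction on the initialization for a closely related recursion. They also showed that this recursion is bounded exactly when a linear matrix inequality is feasible.

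Two limitations remain. These filters can diverge on observable systems. Moreover, even under the hypotheses of [1], their error can exceed the centralized one by a factor exponential in the number of subsystems. Section V gives examples of both.

Several other works trade communication or iterations for accuracy. Haber and Verhaegen [5] approximate a moving horizon estimator by Chebyshev polynomials. Schneider and Marquardt [6] prove stability with finitely many distributed iterations, under conditions on the system, its partition and a regularization parameter. Centralized estimators with limited iterations rely on an auxiliary observer [7], [8] or on warm starts [9]. De Carli et al. [10] analyze a finite number of distributed iterations for decoupled, invertible, uniformly observable dynamics.

For the dual time-invariant control problem, Shin et al. [11] show that truncating the centralized gain is exponentially near-optimal on graphs of subexponential growth. Zhou and Matias [12] obtain a prescribed loss per node with size-independent resources on graphs of polynomial growth.

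In this paper we replace the correction step of the DKF by a few accelerated iterations on a window of past estimates. We obtain the following results.

1. For time-invariant systems, detectability alone gives convergence, from any initialization, of the error covariance and of locally computed bounds $P_i(k)$. For positive definite noise covariances, the limits can be brought within a factor $1+\varepsilon$ of optimal (Theorem 1).
2. The covariance bounds hold at every instant for time-varying networks, with no dwell time between plug and play (PnP) events, as long as the centralized covariance obeys two scalar bounds (Theorem 2).
3. The number of rounds used to obtain a size-independent error has the optimal worst-case order $\sqrt\kappa$ (Theorem 3).

No growth condition is imposed on the graph, and no centralized gain is computed. The price is two-way links, several rounds per sample, messages as long as the window, and knowledge of the two scalars. Theorem 3 shows that the additional rounds cannot be avoided.

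We borrow least-squares filtering on a finite window from [16], and the use of a polynomial smoothing inequality from multigrid theory [13]. The locality argument for the covariance bounds follows [14]. The lower bound uses a chain, as is usual in distributed optimization [15]. The new step is an energy balance between sampling and iterating. Each new sample adds energy in proportion to $\kappa$, whatever the local dynamics and the window length, while $m$ iterations remove energy in proportion to $m^2$.

Section II describes the filter, Section III its convergence, and Section IV its PnP features. Section V contains the examples and the lower bound, and Section VI concludes. The proofs are collected in the Appendix.

**Notation.** Matrix inequalities are in the semidefinite order, and $|x|_P^2=x^TPx$. We identify a symmetric matrix $H$ with its quadratic form $H(x)=x^THx$. The diagonal block of $X$ belonging to subsystem $i$ is $[X]_{ii}$. As in [1],
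$$\mathcal R(P,A,C,Q,R)=APA^T-APC^T(CPC^T+R)^{-1}CPA^T+Q .$$

## II. The distributed Kalman filter

### A. Statement of the problem

Consider $M$ subsystems
$$
\begin{aligned}
x_i(k+1)&=\sum_jA_{ij}(k)x_j(k)+u_i(k)+w_i(k),\\
y_i(k)&=C_i(k)x_i(k)+v_i(k).
\end{aligned}\tag{1}
$$
The inputs $u_i$ are known. The noises are zero-mean, white and mutually uncorrelated. Their covariances are at most $Q_i(k)>0$ and $R_i(k)>0$. Singular noise covariances are thus allowed, but optimality will always refer to the weights $Q_i,R_i$.

The dimensions may depend on $k$, and an absent subsystem has dimension zero. All dimensions are zero for $k\le0$. Hence $u_i(0)$ is the initial guess $\hat x_i(1)$, and $w_i(0)$ is the initial error.

We write $A,C,Q,R$ for the collective matrices, of which the last three are block diagonal, and set $A_d=\operatorname{diag}(A_{ii})$. The estimators communicate over an undirected graph $\mathcal G$ that contains the edge $\{i,j\}$ whenever $i\ne j$ and $A_{ij}(k)\ne0$ for some $k$. In one *round*, each estimator may send one message to each of its neighbors.

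The centralized prediction and filtering covariances satisfy $\Pi_c(1)=Q(0)$ and
$$
\begin{aligned}
S(k)^{-1}&=\Pi_c(k)^{-1}+C(k)^TR(k)^{-1}C(k),\\
\Pi_c(k+1)&=A(k)S(k)A(k)^T+Q(k).
\end{aligned}\tag{2}
$$
For the distributed predictor, $\Pi_d(k)$ denotes the second moment of $x(k)-\hat x(k)$.

Let $d_i(k)$ be the number of indices $j\ne i$ with $A_{ij}(k)\neq0$. We measure the coupling by $\Lambda=\operatorname{diag}(\Lambda_j)$, where
$$
\Lambda_j(k)=\sum_{i\ne j}d_i(k)A_{ij}(k)^TQ_i(k)^{-1}A_{ij}(k).
$$
By the Cauchy–Schwarz inequality,
$$
(A-A_d)^TQ^{-1}(A-A_d)\le\Lambda. \tag{3}
$$

### B. Distributed prediction scheme

The filter has real parameters $\kappa>0$ and $\tau\ge1$, and integer parameters $N\ge1$ and $\ell\ge0$. Set $m=\lceil5\sqrt\kappa\,\rceil$, and define the block-diagonal matrices
$$
\Theta(t)=Q(t-1)^{-1}+C(t)^TR(t)^{-1}C(t),\qquad Z(t)=\frac\kappa\tau\,\Theta(t).
$$
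At time $k$ the network stores a window $z=(z_{k-N},\dots,z_k)$, where $z_t$ estimates $x(t)$. Each subsystem holds its own components $z_{i,t}$. Define
$$
J(z)=\sum_{t=k-N}^{k-1}\Big(|z_{t+1}-Az_t-u|^2_{Q^{-1}}+|Cz_{t+1}-y(t+1)|^2_{R^{-1}}\Big),
$$
$$
D(z)=\sum_{t=k-N}^{k-1}\Big(2|z_{t+1}-A_dz_t|^2_{Q^{-1}}+|Cz_{t+1}|^2_{R^{-1}}+|z_t|^2_{2\Lambda+Z}\Big).
$$
In the term of index $t$, the matrices $C,R$ are evaluated at $t+1$ and all other data at $t$. The matrix $D$ is positive definite and block diagonal across subsystems. Let
$$
\mathcal T(z)=z-\tfrac12D^{-1}\nabla J(z).
$$

**Algorithm 1.** At each time $k\ge1$:

1. Form $z^0$ from the window stored at time $k-1$, by dropping its oldest entry and appending $A(k-1)z_{k-1}+u(k-1)$.
2. Set $z^1=\mathcal T(z^0)$. For $l=1,\dots,m-1$, compute
$$
(l+1)^2z^{l+1}=2l^2\big(2\mathcal T(z^l)-z^l\big)-(l-1)^2z^{l-1}+2z^1. \tag{4}
$$
Store $z^m$ for the next sample.
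3. Let $J^a(z)=J(z)+|z_{k-N}-z^m_{k-N}|^2_{Z(k-N)}$. Starting from $z^m$, apply the map $z\mapsto z-\frac12D^{-1}\nabla J^a(z)$ exactly $\ell$ times. Call the result $\tilde z$.
4. Output $\hat x(k+1)=A(k)\tilde z_k+u(k)$.

Each iteration takes two rounds. First, subsystem $i$ sends to each $j$ with $A_{ij}\ne0$ the vectors
$$
A_{ij}^TQ_i^{-1}\Big(z_{i,t+1}-\sum_hA_{ih}z_{h,t}-u_i\Big),\qquad t=k-N,\dots,k-1 .
$$
With these and its own data, $j$ knows its part of the gradient. It then solves a block-tridiagonal system whose blocks have the size of $x_j$, and sends its updated window to its neighbors.

Steps 1 and 4 use windows that have already been received. The terms of $\Lambda_j$ can be attached to the first message. Algorithm 1 therefore uses $2(m+\ell)$ rounds per sample, and only model data of adjacent subsystems.

Define the constants
$$
\eta=\frac{m^2+2}{3},\qquad \nu=6+24\tau^2(\kappa+\tau),\qquad c=56\Big(\kappa+\frac{\eta\tau}{\kappa}\Big).
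$$
We consider two tunings.

- **Tuning A.** $\ell=0$ and $N\ge\tau\log(8\eta\tau/\kappa)$.
- **Tuning B.** For a given $\varepsilon\in(0,1]$, $\;2cN\big(e^{-N/\tau}+e^{-2\ell/\nu}\big)\le\varepsilon$.

Tuning A uses at most $10\sqrt\kappa+2$ rounds. Tuning B can be met with $N,\ell=O(\log(2/\varepsilon))$, where the constants depend only on $\kappa$ and $\tau$.

### C. Local covariance bounds

Under Tuning B, let $\mathcal B$ be the set of subsystems within distance $2\ell$ of $i$, and let $\mathcal B'$ be its complement. Subscripts $\mathcal B,\mathcal B'$ select the corresponding blocks. Subsystem $i$ sets $X_i(1)=Q_{\mathcal B}(0)$ and computes
$$
\begin{aligned}
X_i(k+1)&=\mathcal R\left(X_i(k),\,A_{\mathcal{BB}},\begin{bmatrix}C_{\mathcal B}\\A_{\mathcal B'\mathcal B}\end{bmatrix},\,Q_{\mathcal B},\begin{bmatrix}R_{\mathcal B}&0\\0&Q_{\mathcal B'}\end{bmatrix}\right),\\
P_i(k)&=(1+\varepsilon)[X_i(k)]_{ii},
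\end{aligned}\tag{5}
$$
with all data evaluated at time $k$. The zero rows of $A_{\mathcal B'\mathcal B}$ can be discarded, so only the model within distance $2\ell+1$ is needed.

Algorithm 1 does not use (5), whose purpose is to certify the accuracy. The order of (5) is the number of states in $\mathcal B$. For bounded degrees and subsystem dimensions, this is bounded independently of $M$, although it may grow exponentially with $\ell$.

## III. Design under detectability

In this section the matrices and the noise covariances are constant for $k\ge1$, and the filter uses $Q(0)=Q$. If $(A,C)$ is detectable, then $\Pi_c(k)$ and $S(k)$ converge to positive definite limits $\bar\Pi_c$ and $\bar S$ [17]. Consequently there are $\kappa>0$ and $\tau\ge1$ such that
$$
\bar\Pi_c\le\tau Q,\qquad \Lambda\le\kappa\bar S^{-1}. \tag{6}
$$
The smallest valid $\kappa$ compares the uncertainty that the subsystems pass to their neighbors with the neighbors' own process noise.

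**Theorem 1.** *Let the system be time-invariant, let $(A,C)$ be detectable, and let $\kappa,\tau$ satisfy (6). Allow any initial error with finite second moment.*

*a. Under either tuning, the error dynamics of Algorithm 1 are Schur stable, and $\Pi_d(k)$ converges exponentially to a limit $\bar\Pi_d$ that does not depend on the initialization.*

*b. Under Tuning A, $\bar\Pi_d\le3N\,\bar\Pi_c$.*

*c. Under Tuning B, for any $X_i(1)\ge0$, each $P_i(k)$ converges exponentially to a limit $\bar P_i$ that does not depend on the initialization. Moreover,*
$$
\bar\Pi_d\le(1+\varepsilon)\bar\Pi_c,\qquad [\bar\Pi_d]_{ii}\le\bar P_i\le(1+\varepsilon)[\bar\Pi_c]_{ii}.
$$

Detectability cannot be weakened. If it fails and the noise covariances equal $Q$ and $R$, then $\Pi_c(k)$ is unbounded, and so is the error covariance of every linear estimator.

**Remark 1.** Theorem 1 covers every system covered by [1, Theorem 1]. The invertibility and small-gain assumptions of [1] do not involve $Q$. Taking $Q=I$, Theorem 1 and Lemma 1 of [1] produce a stabilizing observer gain, so those assumptions imply detectability. In [2], detectability is a standing assumption, to which the matrix inequality is added.

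**Remark 2.** The constants in (6) are global, but any upper bounds suffice. Since $\bar S^{-1}\ge\Theta/\tau$, once $\tau$ is known a valid $\kappa$ follows from the local tests $\Lambda_j\le(\kappa/\tau)\Theta_j$.

When the DKF bounds of [1] converge, say to $P_i^{\rm DKF}$, Proposition 1 of [1] gives $\bar\Pi_c\le\operatorname{diag}(P_i^{\rm DKF})$. Then (6) follows from the local tests
$$
P_i^{\rm DKF}\le\tau Q_i,\qquad \Lambda_i\le\kappa\big((P_i^{\rm DKF})^{-1}+C_i^TR_i^{-1}C_i\big).
$$
The same inequality shows that the limit $\bar\Pi_d$ in part c is at most $(1+\varepsilon)\operatorname{diag}(P_i^{\rm DKF})$.

## IV. Plug and play features

Model (1) includes the addition and removal of subsystems, couplings and transducers at any time. If subsystem $i$ enters at time $k+1$, then $u_i(k)$ is its initial guess and $Q_i(k)$ bounds its initial uncertainty. The estimator of a departing subsystem must stay connected for $N$ more samples, until its window is empty.

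**Assumption 1.** For all $k\ge0$, $\;\Pi_c(k+1)\le\tau Q(k)$ and $\Lambda(k)\le\kappa S(k)^{-1}$.

The first inequality holds as soon as some linear estimator, even a centralized one, keeps its prediction error covariance below $\tau Q(k)$ when the noise covariances equal the weights. The second then follows from the local tests $\Lambda_j(k)\le(\kappa/\tau)\Theta_j(k)$.

**Theorem 2.** *Let Assumption 1 hold. Then, for all $k\ge1$:*

*a. Under Tuning A, $\Pi_d(k)\le3N\,\Pi_c(k)$.*

*b. Under Tuning B,*
$$
\Pi_d(k)\le(1+\varepsilon)\Pi_c(k),\qquad [\Pi_d(k)]_{ii}\le P_i(k)\le(1+\varepsilon)[\Pi_c(k)]_{ii}.
$$

The PnP results of [1] assume that the covariance recursion is in steady state when an event occurs. Here events may occur at every sample, and the parameters $m,N,\ell$ stay the same. The filter also recovers from a period in which Assumption 1 fails.

**Corollary 1.** *Suppose that, from some time on, the network is time-invariant and detectable, and satisfies (6). Then the conclusions of Theorem 1 hold for this final configuration, whatever the earlier events.*

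## V. Examples and a lower bound

### A. An observable system on which the DKF diverges

Take two scalar subsystems with unit noise covariances and
$$
A=\begin{bmatrix}1&1\\0&2\end{bmatrix},\qquad C_1=1,\qquad C_2=0 .
$$
The overall system is observable, so Theorem 1 applies. In the filters of [1] and [2], the second estimator runs in open loop, and its error variance grows like $4^k$.

### B. A chain that needs many rounds

We call an estimator an *$r$-round estimator* if $\hat x_i(k+1)$ is a measurable function of those $y_j(t)$, $t\le k$, for which $\operatorname{dist}(i,j)\le r(k-t+1)$. It may be nonlinear, know the whole model, and have unlimited memory and message length. The DKF of [1] has $r=1$.

Fix $\kappa\ge16$, and let $\mu=\sqrt\kappa/(\sqrt\kappa+\sqrt6)$. On the path graph with $M\ge2$ nodes, let $x_i=(\alpha_i,\beta_i)$ obey
$$
\begin{aligned}
\alpha_i(k+1)&=2\alpha_i(k)+w_i^\alpha(k),\\
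\beta_i(k+1)&=\beta_i(k)+\alpha_i(k)-\mu\,\alpha_{i+1}(k)+w_i^\beta(k),\\
y_i(k)&=\beta_i(k)+v_i(k),
\end{aligned}\tag{7}
$$
where $\alpha_{M+1}=0$. The initial state and the noises are independent and Gaussian, with covariances $Q_i=I_2$ and $R_i=1/8$.

**Theorem 3.** *For every $M\ge2$, system (7) is observable and satisfies (6) with the given $\kappa$ and with $\tau=109(1-\mu)^{-2}$. If $1\le r\le\sqrt\kappa/4$, then every $r$-round estimator has*
$$
\mathbb E|x_1(k+1)-\hat x_1(k+1)|^2\ge(1-\mu^2)\,e^{(M-1)/(7r)}\qquad\text{for all }k\ge M .
$$

On the same chains, Algorithm 1 with Tuning A uses at most $10\sqrt\kappa+2$ rounds, and has $\bar\Pi_d\le3N\tau I$ for every $M$. The order $\sqrt\kappa$ is therefore optimal in the worst case.

System (7) also satisfies the hypotheses of [1, Theorem 1]. Each $A_{ii}$ is invertible, each pair $(A_{ii},C_i)$ is observable, and the small-gain matrix is strictly triangular. So the DKF converges on (7), but its limiting error is exponentially large in $M$.

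## VI. Conclusions

With a fixed number of two-way rounds per sample, partition-based Kalman filtering needs the same structural hypothesis as centralized filtering, namely detectability. Given the bounds $\kappa$ and $\tau$, it approaches the centralized covariance uniformly in the size of the network, including under PnP operations that respect these bounds. We have not optimized the constants, and Tuning B in particular is conservative. Choosing $\kappa$ and $\tau$ adaptively from local data remains open.

## Appendix: Proofs

Up to the end of the proof of Theorem 2, Assumption 1 and one of the two tunings are in force. Both tunings give
$$
\eta\ge\max\{1,8\kappa\},\qquad \rho^N\le e^{-N/\tau}\le\frac{\kappa}{8\eta\tau},\qquad N\ge5, \tag{8}
$$
where $\rho=1-1/\tau$. The last inequality follows from $N\ge\log64$.

For a state vector at time $t$, write $\|x\|^2=x^TS(t)^{-1}x$. From $Q(t-1)\le\Pi_c(t)\le\tau Q(t-1)$ we get $\Theta/\tau\le S^{-1}\le\Theta$. Hence
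$$
\frac\kappa\tau\|x\|^2\le|x|_Z^2\le\kappa\|x\|^2. \tag{9}
$$

For a window $e=(e_{k-N},\dots,e_k)$, write $e_\circ=e_{k-N}$ and $a_t=e_{t+1}-Ae_t$. Define
$$
(Te)_t=\big(Q^{-1/2}a_t,\;R^{-1/2}Ce_{t+1}\big),\qquad \omega_t=\big(-Q^{-1/2}w(t),\;R^{-1/2}v(t+1)\big).
$$
Let $\omega_{[k]}$ stack the $\omega_t$ with $k-N\le t<k$, and let $\omega$ stack all those with $t<k$. If $e=z-x$ is the error of a window $z$, then $J(z)=|Te-\omega_{[k]}|^2$. Finally, set
$$
H=T^TT,\qquad H^a(e)=H(e)+|e_\circ|_Z^2,\qquad V=D-H,\qquad W=V+\eta H .
$$

The first two lemmas hold for windows of any length.

**Lemma 1.** *There are matrices $\Phi,\Psi$, with $\|\Phi x\|\le\rho^{N/2}\|x\|$, such that the following hold.*

*(i) The centralized filtering error (estimate minus state) satisfies $e^c(k)=\Phi e^c(k-N)+\Psi\omega_{[k]}$, and $\|e^c(t)\|\le|\omega|$ for $t\le k$.*

*(ii) For any $\xi$, the minimizer of $\|e_\circ-\xi\|^2+|Te-\omega_{[k]}|^2$ has last entry $\Phi\xi+\Psi\omega_{[k]}$.*

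*(iii) Every window satisfies*
$$
\|e_k\|\le\rho^{N/2}\|e_\circ\|+H(e)^{1/2},\qquad \|e_k\|^2\le\|e_\circ\|^2+H(e),
$$
$$
\sum_{t=k-N}^k\|e_t\|^2\le4\tau^2\big(\|e_\circ\|^2+H(e)\big).
$$

*Proof.* Let $K=S(t+1)C^TR^{-1}$, and put
$$
F_t=(I-KC)A,\qquad G_t=\big[(I-KC)Q^{1/2},\;KR^{1/2}\big].
$$
Direct substitution gives
$$
e_{t+1}=F_te_t+G_t(Te)_t,\qquad e^c(t+1)=F_te^c(t)+G_t\omega_t .
$$
The Joseph form of (2) reads $S(t+1)=F_tS(t)F_t^T+G_tG_t^T$. Also $AS(t)A^T=\Pi_c(t+1)-Q\le\rho\,\Pi_c(t+1)$. Therefore
$$
F_tS(t)F_t^T\le\rho(I-KC)\Pi_c(t+1)(I-KC)^T\le\rho S(t+1).
$$
Composing $N$ steps gives $e_k=\Phi e_\circ+\Psi Te$, where
$$
S(k)=\Phi S(k-N)\Phi^T+\Psi\Psi^T,\qquad \Phi S(k-N)\Phi^T\le\rho^NS(k).
$$
This proves the bound on $\Phi$, the recursion in (i), and the first two inequalities in (iii). Composing from time $0$ gives $e^c(t)=L\omega$ with $LL^T=S(t)$, which completes (i).

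Statement (ii) is the classical fact that the Kalman filter computes the last entry of the least-squares trajectory [16].

Finally, $\|e_{t+1}\|\le\sqrt\rho\,\|e_t\|+|(Te)_t|$. Young's convolution inequality and the bound $(1-\sqrt\rho)^{-1}\le2\tau$ give the last inequality. $\square$

**Lemma 2.** *We have $V(e)=\sum_{t=k-N}^{k-1}V_t$, where $V_t$ depends only on $t,e_t,e_{t+1}$ and satisfies*
$$
|e_t|_Z^2\le V_t\le5|a_t|^2_{Q^{-1}}+6\kappa\|e_t\|^2. \tag{10}
$$
*Consequently $H^a\le D\le\nu H^a$.*

*Proof.* Put $b_t=(A-A_d)e_t$, so that $e_{t+1}-A_de_t=a_t+b_t$. The measurement terms cancel in $D-H$, leaving
$$
\begin{aligned}
V_t&=2|a_t+b_t|^2_{Q^{-1}}-|a_t|^2_{Q^{-1}}+|e_t|^2_{2\Lambda+Z}\\
&=|a_t+2b_t|^2_{Q^{-1}}+2\big(|e_t|_\Lambda^2-|b_t|^2_{Q^{-1}}\big)+|e_t|_Z^2 .
\end{aligned}
$$
The lower bound in (10) follows from (3).

For the upper bound, use $|a+2b|^2\le5|a|^2+5|b|^2$ and (3). This gives $V_t\le5|a_t|^2_{Q^{-1}}+5|e_t|_\Lambda^2+|e_t|_Z^2$. Now apply Assumption 1 and (9).

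The lower bound implies $H^a\le D$. The upper bound, Lemma 1(iii) and (9) give
$$
D(e)\le6H(e)+24\kappa\tau^2\big(H(e)+\|e_\circ\|^2\big)\le(6+24\kappa\tau^2)H(e)+24\tau^3|e_\circ|_Z^2\le\nu H^a(e).\qquad\square
$$

**Lemma 3.** *Let $e^0,e^m$ be the errors of the windows $z^0,z^m$ at time $k$. Then*
$$
W(e^m)\le V(e^0)+(2\eta-1)|\omega_{[k]}|^2 .
$$

*Proof.* For $\lambda=\sin^2\theta$ with $\theta\in[0,\pi/2]$, consider the Fejér polynomials
$$
q_l(\lambda)=\frac{\sin^2l\theta}{l^2\sin^2\theta}.
$$
The addition formula for cosines gives
$$
(l+1)^2q_{l+1}=2l^2(1-2\lambda)q_l-(l-1)^2q_{l-1}+2 . \tag{11}
$$
Write $q=q_m$, $p=(1-\lambda)q$ and $b=\eta-1=(m^2-1)/3$. We first show that
$$
0\le p\le\frac{1-\lambda}{1+b\lambda},\qquad 1-p\le\eta\lambda. \tag{12}
$$

Since $q=m^{-2}\sum_{j,l=1}^m\cos(2(j-l)\theta)$ and $|\sin n\theta|\le|n|\sin\theta$,
$$
1-q\le2\lambda m^{-2}\sum_{j,l}(j-l)^2=b\lambda .
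$$
Hence $1-p=\lambda+(1-\lambda)(1-q)\le\eta\lambda$.

It remains to show $q(1+b\lambda)\le1$. This is trivial if $m=1$ or $\lambda=0$, so exclude these cases. If $\theta\ge\pi/m$, then $\lambda\ge4/m^2$ and $q\le1/(m^2\lambda)$, so $q(1+b\lambda)\le\frac14+\frac13$. If $0<\theta<\pi/m$, the partial fraction identity for $\csc^2$ gives
$$
\frac1{q\lambda}=m^2\csc^2m\theta=\frac1\lambda+f(\theta),\qquad f(\theta)=\sum_{j=1}^{m-1}\csc^2\Big(\theta+\frac{j\pi}m\Big).
$$
The function $f$ is even and convex on $(-\pi/m,\pi/m)$, so $f(\theta)\ge f(0)=b$. This proves (12).

Now take a singular value decomposition $TD^{-1/2}=\sum_j\sqrt{\lambda_j}\,f_jg_j^T$, where the $g_j$ form an orthonormal basis of the space of windows. Since $H\le D$, all $\lambda_j$ lie in $[0,1]$. In the coordinates $s_j=g_j^TD^{1/2}e$,
$$
H=\sum_j\lambda_js_j^2,\qquad V=\sum_j(1-\lambda_j)s_j^2,\qquad W=\sum_j(1+b\lambda_j)s_j^2 .
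$$

Coordinates with $\lambda_j=0$ are left unchanged by step 2, and contribute equally to $W(e^m)$ and $V(e^0)$.

For $\lambda_j>0$, let $\sigma_j=f_j^T\omega_{[k]}$, and drop the index $j$. The map $\mathcal T$ acts as $s\mapsto(1-\lambda)s+\sqrt\lambda\,\sigma$, with fixed point $\sigma/\sqrt\lambda$. By (4), (11) and induction, the deviation from this fixed point after $l$ iterations is $(1-\lambda)q_l(\lambda)$ times the initial one. Thus $s^m=ps^0+(1-p)\sigma/\sqrt\lambda$. Convexity and (12) give
$$
\begin{aligned}
(1+b\lambda)(s^m)^2&\le(1+b\lambda)\,p\,(s^0)^2+\Big(\frac{1-p}\lambda+b(1-p)\Big)\sigma^2\\
&\le(1-\lambda)(s^0)^2+(2\eta-1)\sigma^2 .
\end{aligned}
$$
Sum over $j$, and use $\sum_j\sigma_j^2\le|\omega_{[k]}|^2$. $\square$

**Lemma 4.** *Let $e$ be the error of the window stored at time $k$, and let $W_k=W(e)$. For any stored window and any noise values,*
$$
\|e_k\|^2\le\frac9{8\eta}W_k, \tag{13}
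$$
$$
W_{k+1}\le\Big(1-\frac1{8\nu}\Big)W_k+5|\omega_k|^2+(2\eta-1)|\omega_{[k+1]}|^2. \tag{14}
$$
*Along Algorithm 1, $W_k\le2\eta N|\omega|^2$.*

*Proof.* Put $U=\eta H(e)+|e_\circ|_Z^2$. By Lemma 2 and the identity $W=D+(\eta-1)H$, we have $U\le W_k\le\nu U$. Lemma 1(iii), the Cauchy–Schwarz inequality, (8) and (9) give
$$
\|e_k\|^2\le\Big(\frac1\eta+\frac{\tau\rho^N}\kappa\Big)U\le\frac9{8\eta}U ,
$$
which implies (13).

Step 1 at time $k+1$ removes the term $V_{k-N}$ from $V$, and adds a term $V_k$ in which $a_k=-w(k)$. By (10), the new initial window satisfies
$$
\begin{aligned}
V(e^0)&\le V(e)-|e_\circ|_Z^2+5|\omega_k|^2+6\kappa\|e_k\|^2\\
&\le W_k-U+\frac{27\kappa}{4\eta}U+5|\omega_k|^2\\
&\le W_k-\frac18U+5|\omega_k|^2 ,
\end{aligned}
$$
where the last step uses $\eta\ge8\kappa$. Lemma 3 and $U\ge W_k/\nu$ now give (14).

Finally, $W_0=0$, and each $\omega_t$ belongs to at most $N$ windows. Summing (14) gives
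$$
W_k\le\big(5+(2\eta-1)N\big)|\omega|^2\le2\eta N|\omega|^2 .\qquad\square
$$

**Proof of Theorem 2.** The case $k=1$ is immediate.

The filtering error $\tilde e_k=\tilde z_k-x(k)$ equals $\tilde L\omega$ for a deterministic matrix $\tilde L$. Since $\operatorname{cov}(\omega)\le I$, its covariance is at most $\tilde L\tilde L^T$. Suppose that $\tilde L\tilde L^T\le\gamma S(k)$ for some $\gamma\ge1$. Then step 4 gives
$$
\Pi_d(k+1)\le\gamma AS(k)A^T+Q\le\gamma\,\Pi_c(k+1). \tag{15}
$$

*Part a.* Here $\tilde z=z^m$. Lemma 4 gives $\|\tilde L\omega\|^2\le3N|\omega|^2$ for every vector $\omega$. This is equivalent to $\tilde L\tilde L^T\le3NS(k)$, so (15) applies with $\gamma=3N$.

*Part b: the error covariance.* Let $e$ be the error of $z^m$. Let $z^a$ be the minimizer of $J^a$, which is unique because $H^a>0$, and let $e^a$ be its error. Lemma 4 gives $H(e)\le2N|\omega|^2$. Hence
$$
H^a(z^m-z^a)\le J^a(z^m)=J(z^m)\le(\sqrt{2N}+1)^2|\omega|^2\le4N|\omega|^2. \tag{16}
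$$
By Lemma 2, each iteration of step 3 contracts the distance to $z^a$ by a factor $1-1/\nu$ in the $H^a$ norm. Together with Lemma 1(iii) and (9), this yields
$$
\|\tilde e_k-e^a_k\|^2\le4N\Big(1+\frac\tau\kappa\Big)e^{-2\ell/\nu}|\omega|^2. \tag{17}
$$

Put $\Delta=e^a_\circ-e_\circ$ and $\xi=e^a_\circ-SZ\Delta$, with $S$ and $Z$ evaluated at time $k-N$. Then $S^{-1}(e^a_\circ-\xi)=Z\Delta$. So $e^a$ satisfies the optimality conditions of the problem in Lemma 1(ii). Combining this with Lemma 1(i),
$$
e^a_k-e^c(k)=\Phi\big(e_\circ+\Delta-SZ\Delta-e^c(k-N)\big).
$$
We bound the four terms using Lemma 4, (16), (9) and Lemma 1(i):
$$
\begin{aligned}
\|e_\circ\|^2&\le\frac{2\eta\tau}{\kappa}N|\omega|^2,& \|\Delta\|^2&\le\frac{4\tau}{\kappa}N|\omega|^2,\\
\|SZ\Delta\|^2&\le\kappa|\Delta|_Z^2\le4\kappa N|\omega|^2,\qquad& \|e^c(k-N)\|^2&\le|\omega|^2 .
\end{aligned}
$$
Since $\eta\ge1$ and $\eta\tau/\kappa\ge8$, it follows that
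$$
\|e^a_k-e^c(k)\|^2\le28N\Big(\kappa+\frac{\eta\tau}\kappa\Big)e^{-N/\tau}|\omega|^2 .
$$
Combining this with (17) and Tuning B,
$$
\|\tilde e_k-e^c(k)\|^2\le cN\big(e^{-N/\tau}+e^{-2\ell/\nu}\big)|\omega|^2\le\frac\varepsilon2|\omega|^2 .
$$

Write $e^c(k)=L\omega$. The difference $\tilde e_k-e^c(k)$ is an affine function of the measurements. When $\operatorname{cov}(\omega)=I$, it is therefore uncorrelated with $e^c(k)$, which means that $(\tilde L-L)L^T=0$. Hence
$$
\tilde L\tilde L^T=S(k)+(\tilde L-L)(\tilde L-L)^T\le(1+\varepsilon/2)S(k),
$$
and (15) holds with $\gamma=1+\varepsilon/2$.

*Part b: the local bounds.* On trajectories $(e_1,\dots,e_{k+1})$, with $e_0$ of dimension zero, consider
$$
\Xi(e)=\sum_{t=0}^k|a_t|^2_{Q(t)^{-1}}+\sum_{t=1}^k|C(t)e_t|^2_{R(t)^{-1}} .
$$
Let $\Xi_{\mathcal B}$ be its restriction to trajectories supported on $\mathcal B$. By the least-squares form of the Kalman filter, $\Pi_c(k+1)$ is the last diagonal block of $\Xi^{-1}$. In $\Xi_{\mathcal B}$, the dynamics of $\mathcal B'$ leave the terms $|A_{\mathcal B'\mathcal B}e_{\mathcal B,t}|^2_{Q_{\mathcal B'}^{-1}}$, which correspond to the additional outputs in (5). So $X_i(k+1)$ is the last diagonal block of $\Xi_{\mathcal B}^{-1}$.

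Set $D'=\Xi+\sum_{t=0}^kV_t$. This is the form $D$ for the window $0,\dots,k+1$, with its last measurement term deleted. It is therefore block diagonal across subsystems. By (10) and Lemma 1(iii),
$$
\Xi\le D'\le(6+24\kappa\tau^2)\,\Xi\le\nu\,\Xi .
$$

Let $g$ be supported on subsystem $i$ at time $k+1$, and let $f^*=\Xi^{-1}g$. Starting from $f^0=0$, iterate
$$
f^{l+1}=f^l+(D')^{-1}(g-\Xi f^l).
$$
The matrix $\Xi$ couples only subsystems at distance at most two, so $f^{\ell+1}$ is supported on $\mathcal B$. Each iteration contracts the distance to $f^*$ by a factor $1-1/\nu$ in the $\Xi$ norm. With $\delta=e^{-2\ell/\nu}$, we obtain
$$
0\le g^T\Xi^{-1}g-g^T\Xi_{\mathcal B}^{-1}g=\min_{\operatorname{supp}f\subseteq\mathcal B}\Xi(f^*-f)\le\Xi(f^*-f^{\ell+1})\le\delta\,g^T\Xi^{-1}g .
$$
Thus, at time $k+1$,
$$
(1-\delta)[\Pi_c]_{ii}\le[X_i]_{ii}\le[\Pi_c]_{ii}.
$$
Tuning B gives $\delta\le\varepsilon/4$, so $(1+\varepsilon)(1-\delta)\ge1+\varepsilon/2$. We conclude that
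$$
[\Pi_d]_{ii}\le(1+\varepsilon/2)[\Pi_c]_{ii}\le P_i\le(1+\varepsilon)[\Pi_c]_{ii}.\qquad\square
$$

**Proof of Theorem 1.** We have $\Pi_c(1)=Q\le\bar\Pi_c$. Monotonicity of the Riccati map gives $\Pi_c(k)\le\bar\Pi_c$ and $S(k)\le\bar S$ for all $k$. So (6) implies Assumption 1.

For $k>N$, the error of the stored window obeys a time-invariant linear recursion, and $W\ge D$ is a fixed positive definite form. With zero noise, (14) holds for every window, so this recursion is Schur stable.

Append the last $N$ noise vectors $\omega_t$ to the state. The augmented system is Schur stable and is driven by white noise of constant covariance. The prediction error is a fixed linear function of the augmented state and of $w(k)$. Hence $\Pi_d(k)$ converges exponentially, and the contribution of the initial error vanishes in mean square. This proves part a.

Next, the pair in (5) is detectable. Indeed, suppose that $A_{\mathcal{BB}}\psi=\lambda\psi$, $C_{\mathcal B}\psi=0$ and $A_{\mathcal B'\mathcal B}\psi=0$, with $\psi\ne0$. Extending $\psi$ by zeros gives an unobservable eigenvector of $(A,C)$, so $|\lambda|<1$. Since $Q_{\mathcal B}>0$, the classical Riccati convergence theorem [17] applies: $X_i(k)$ converges exponentially to the same limit from every $X_i(1)\ge0$.

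As the limits do not depend on the initialization, we may take a zero-mean initial error with covariance at most $Q$, uncorrelated with the noises, and $X_i(1)=Q_{\mathcal B}$. The inequalities in parts b and c then follow from Theorem 2 by letting $k\to\infty$. $\square$

**Proof of Corollary 1.** Once the window contains only data from the final configuration, the recursions are those in the proof of Theorem 1. Their state at that time has finite second moment, and their limits do not depend on it. $\square$

**Proof of Theorem 3.** Let $G$ be the $M\times M$ matrix with $1$ on the diagonal and $-\mu$ on the superdiagonal. Its inverse has spectral norm at most $(1-\mu)^{-1}$. We have
$$
y(k)-y(k-1)=G\alpha(k-1)+w^\beta(k-1)+v(k)-v(k-1),
$$
so the system is observable.

The estimate $2G^{-1}(y(k)-y(k-1))$ of $\alpha(k)$ has error covariance
$$
I+5G^{-1}G^{-T}\le6(1-\mu)^{-2}I .
$$
By optimality of the Kalman filter, this also bounds $\bar S_{\alpha\alpha}$. Likewise $\bar S_{\beta\beta}\le I/8$.

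Each $\Lambda_j$ is either $0$ or $\operatorname{diag}(\mu^2,0)$, and $6\mu^2(1-\mu)^{-2}=\kappa$. Therefore $\Lambda\le\kappa\bar S^{-1}$. Also $\bar S\le12(1-\mu)^{-2}I$ and $AA^T\le9I$, so $\bar\Pi_c\le109(1-\mu)^{-2}I$. This proves (6).

For the lower bound, let $\phi_i=\mu^{M-i}$. Then $G\phi$ vanishes except in its last entry, and $|\phi|^2\le(1-\mu^2)^{-1}$. Put
$$
h=\Big\lceil\frac{M-1}r\Big\rceil,\qquad \xi=\frac{\phi^Tw^\alpha(k-h)}{|\phi|}.
$$
Note that $k-h\ge1$. The variable $\xi$ is standard Gaussian. It is independent of the component of $w^\alpha(k-h)$ orthogonal to $\phi$, of all other noises, and of the initial state.

For $t>k-h$, the variable $\xi$ contributes $2^{t-(k-h)-1}\xi\phi/|\phi|$ to $\alpha(t)$. It thus affects no $y_j$ with $j<M$, and it affects $y_M(t)$ only for $t\ge k-h+2$. But $\hat x_1(k+1)$ can depend on $y_M(t)$ only for $t\le k-h+1$.

Hence the error in $\alpha_1(k+1)$ is $2^h\xi\phi_1/|\phi|$ plus a variable independent of $\xi$. Its second moment is at least
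$$
\frac{4^h\phi_1^2}{|\phi|^2}\ge(1-\mu^2)\exp\Big(2(M-1)\Big(\frac{\log2}r-\log\frac1\mu\Big)\Big).
$$
Finally, $\log(1/\mu)\le\sqrt{6/\kappa}\le\sqrt6/(4r)$, and $2(\log2-\sqrt6/4)>1/7$. $\square$
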